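# How Steep Must a Robust Aggregator Be? Undecidability with Two Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust forecast aggregation seeks the aggregator with the least worst-case regret over a family of information structures. For the continuous family of conditionally independent structures, Guo et al. (2024) obtain an approximation scheme by bounding the aggregator's Lipschitz constant. We ask how large this bound must be, given the family, before it stops costing regret. No computable bound suffices. For two agents, a binary state, and a convex polytope of information structures on fixed finite signal sets, no algorithm distinguishes minimax regret at most $\epsilon$ from minimax regret at least $1/4-\epsilon$. This is the widest possible gap, since the constant forecast $1/2$ guarantees $1/4$. For polyhedral families of conditionally independent structures, no algorithm approximates the minimax regret within any constant factor. We also show that a polytope can have regret near $1/4$ while all of its finite subfamilies have regret near $0$.

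## 1 Introduction

A decision-maker who consults two forecasters rarely knows how their evidence was generated, but she often knows something about it. She may know how often each signal occurs, for example, together with linear bounds on how often it coincides with rain. Such knowledge confines the information structure to a polytope. In the robust paradigm of Arieli, Babichenko, and Smorodinsky (2018), she should use the aggregator whose worst-case regret over that polytope is smallest.

Guo, Hartline, Huang, Kong, Shah, and Yu (2024) make this paradigm algorithmic. They solve finite families by online learning. To handle the family of all conditionally independent structures, they restrict the aggregator to be $L$-Lipschitz and replace the family by a finite sketch. The constant $L$ is an input, and $L\approx20$ is already nearly optimal in their experiments.

Anyone who applies this framework to another family must choose $L$. For every family considered here, some finite $L$ is nearly optimal. We show that it cannot be computed from the family, and that no other algorithm avoids the difficulty.

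### 1.1 Problem, Settings, and Results

There are two Bayesian agents, a binary state, and quadratic loss. Let $V(\Theta)$ be the minimax regret on a family $\Theta$ over Borel aggregators, and $V_L(\Theta)$ the minimax regret over $L$-Lipschitz aggregators. Then $0\le V\le V_L\le1/4$.

**Settings.** In both settings, the signal sets and each agent's marginal signal distribution depend only on the accuracy $\epsilon$.

- **Convex.** The family is a convex rational polytope of joint distributions.
- **Conditionally independent.** The signals are independent given the state, the prior is $1/4$ or $3/4$, and the list of reports ranges over a finite union of rational polytopes.

**Results.** For every small $\epsilon>0$ we prove the following.

1. In the convex setting, no algorithm distinguishes $V\le\epsilon$ from $V\ge1/4-\epsilon$ (Theorem 6.1).
2. In the conditionally independent setting, there is a constant $\gamma>0$ such that no algorithm distinguishes $V\le\epsilon\gamma$ from $V\ge\gamma$ (Theorem 7.1).
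3. Although $V_L\to V$, every computable rule for choosing $L$ gives $V_L>1/4-2\epsilon$ on infinitely many instances with $V\le\epsilon$ (Corollary 8.1).
4. Some polytopes have $V\ge1/4-\epsilon$ although every finite subfamily has minimax regret at most $\epsilon$ (Corollary 8.2).

Two agents are the fewest possible, because following a single agent has zero regret. Two priors are also the fewest possible in the second setting, because a known prior lets the aggregator apply Bayes' rule. The results concern families given as input, so they are consistent with the guarantees of Guo et al. for the full conditionally independent family.

### 1.2 Reduction Overview

We reduce from the halting problem. Nature claims that a machine runs forever and writes the computation in the digits of its parameters. A polytope cannot check these digits, and the first error may be arbitrarily deep. The aggregator must nevertheless profit from that one error in almost every observation.

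- **Masking.** The computation is hidden by random masks. If it is correct, the two reports encode independent random points of a Cantor set $K$.
- **Hashing.** If it is incorrect, random hashes carry the first error into both reports. The two numbers then miss $K$ by comparable amounts.
- **Delay.** Random digits are prepended to one of the two numbers. This affine operation preserves the law of a random point of $K$, but it moves an incorrect number much closer to $K$.
- **Payoff.** The right forecast depends on which number was delayed. Against a correct computation, the aggregator cannot tell. Against an incorrect one, it picks the number closer to $K$.

## 2 Related Work

**Robust Information Aggregation.** The closest work is Guo et al. (2024), whose Lipschitz restriction and finite sketches prompt our question. Arieli et al. (2018) introduced the model. Our Sections 6 and 7 perturb two of their constructions: the parity structure with regret $1/4$, and the pair of priors that both produce reports $(1/2,1/2)$. Chen, Peng, and Tang (2026) give a closed-form rule whose numerically evaluated regret on the full conditionally independent family is $0.022599$. Neyman and Roughgarden (2022) and Frongillo et al. (2025) study substitutable signals and richer queries. These works bound regret or give algorithms, whereas we prove a computability lower bound.

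**Undecidability in Probabilistic Models.** Wang and Navascués (2017) use tilings to show that exact optimization over translation-invariant marginals is undecidable. Their problem can still be approximated to any accuracy. Undecidability with a constant gap is known for planning over unbounded horizons (Madani, Hanks, and Condon, 2003) and for games with unbounded entanglement (Ji et al., 2020). Our problem has one round, and its parameter set has fixed dimension. Larsson, Ruf, and Ramdas (2026) express the minimax risk of a hypothesis test as a limit of finite convex programs. Theorem 5.1 gives testing problems for which that limit cannot be computed.

**Encodings and Tests.** Several ingredients are standard. We encode computations by tiles (see Robinson, 1971) and store symbols in the digits of real numbers (Moore, 1990). We index a grid by $2^a3^b$, as in the study of multiplicative subshifts (Peres et al., 2014). Random masking comes from zero-knowledge proofs (Goldreich, Micali, and Wigderson, 1991). The quadratic polynomial in Lemma 5.4 is the one used to study almost Boolean linear functions (Friedgut, Kalai, and Naor, 2002). Our contribution is the delay test, which combines these ingredients to turn one arbitrarily deep error into the full gap.

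## 3 Problem Statement

**Information Structures and Aggregators.** An information structure $\theta$ is a joint distribution of a state $\omega\in\{0,1\}$ and signals $(s_1,s_2)$ in finite sets $\mathcal S_1,\mathcal S_2$. Agent $i$ reports $x_i=\Pr_\theta[\omega=1\mid s_i]$. The omniscient aggregator outputs $opt_\theta=\Pr_\theta[\omega=1\mid s_1,s_2]$. An aggregator is a Borel function $f:[0,1]^2\to[0,1]$, and its regret is
$$R(f,\theta)=\mathbb E_\theta[(f(x)-\omega)^2]-\mathbb E_\theta[(opt_\theta-\omega)^2]=\mathbb E_\theta[(f(x)-opt_\theta)^2].$$

**Min-max Problem.** Let $V(\Theta)=\inf_f\sup_{\theta\in\Theta}R(f,\theta)$. The value $V_L(\Theta)$ restricts the infimum to functions that are $L$-Lipschitz in the $\ell_1$ norm.

**Regular Families.** A family is *regular* if it is a finite union of images of rational polytopes under polynomial maps with rational coefficients, and each agent has the same full-support signal distribution throughout the family. Polytopes are always compact. All families constructed below are regular.

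**The Machine.** Fix a Turing machine $U$ with a one-way infinite tape, whose head never leaves the tape. It takes a unary input $N\ge2$, and the set of inputs on which it halts is undecidable.

## 4 Warm-up: Lipschitz Aggregators Suffice in the Limit

We first show that choosing $L$ is the only obstacle to computing $V$.

**Proposition 4.1.** *For a regular family $\Theta$, the value $V_L(\Theta)$ can be computed to any accuracy from $\Theta$ and an integer $L$. Moreover, $\lim_{L\to\infty}V_L(\Theta)=V(\Theta)$.*

*Proof.* Since the signal marginals are fixed, the reports are linear in $\theta$. The omniscient loss is
$$\sum_s\frac{\theta(0,s)\,\theta(1,s)}{\theta(0,s)+\theta(1,s)},$$
where $0/0=0$, and this is Lipschitz in $\theta$. So for $L$-Lipschitz $f$, the regret is Lipschitz in $\theta$ with a computable constant. It is also $2$-Lipschitz in $f$ for the supremum norm. Both $\Theta$ and the $L$-Lipschitz aggregators have computable finite nets, and searching them proves the first claim.

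Let $\mathcal F$ be the convex set of all Lipschitz aggregators. The set $\Delta_\Theta$ of probability measures on $\Theta$ is convex and weakly compact. The payoff $\mathbb E_{\theta\sim\nu}R(f,\theta)$ is continuous and affine in $\nu$, and continuous and convex in $f\in\mathcal F$. Under these conditions the minimax theorem of Sion (1958) gives
$$\inf_LV_L(\Theta)=\sup_{\nu\in\Delta_\Theta}\ \inf_{f\in\mathcal F}\ \mathbb E_{\theta\sim\nu}R(f,\theta).$$
For fixed $\nu$, the set $\mathcal F$ is dense among Borel aggregators in $L^2$ of the induced report distribution. Hence the inner infimum is at most $V(\Theta)$. The inequality $V_L\ge V$ is immediate. ∎

## 5 Two Numbers: The Delay Test

This section builds a testing problem. An observer sees an index $t$ and a pair of numbers, and must guess a side $\tau\in\{+1,-1\}$.

**Theorem 5.1.** *For every $\eta\in(0,1)$ there exist*

- *finite sets $\mathcal T$ and $\Pi$;*
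- *a rational polytope $P$ and a computable sequence of nonempty rational polytopes $P_N\subseteq P$;*
- *rational affine maps $Y^\tau_{t,\pi}:P\to\mathbb R^2$ and Borel maps $D_t:\mathbb R^2\to\{\pm1\}$, for $t\in\mathcal T$, $\pi\in\Pi$, and $\tau=\pm1$;*

*with the following properties.*

*(a) The second coordinate of $Y^+_{t,\pi}$ and the first coordinate of $Y^-_{t,\pi}$ do not depend on $\pi$.*

*(b) If $U$ does not halt on $N$, there is a Borel probability measure $\nu$ on $P_N$ such that, for every $t$, the pairs $Y^+_{t,\pi}(p)$ and $Y^-_{t,\pi}(p)$ have the same law when $p\sim\nu$ and $\pi$ is independent and uniform.*

*(c) If $U$ halts on $N$, then for every $p\in P_N$, at least a $1-\eta$ fraction of the $t\in\mathcal T$ satisfy $D_t(Y^\tau_{t,\pi}(p))=\tau$ for all $\tau$ and $\pi$.*

**Proof Sketch.** We store a computation in two masked words and check it through five *views*. Each view of a correct computation has independent uniform masks. If $U$ halts, some view is invalid. Nature supplies $k$ copies, and a test chooses one view of each copy. It hashes the chosen views and takes random linear combinations to obtain two numbers. The side determines which number is delayed.

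Throughout, fix integers $k$ and $q$ with $(4/5)^k\le\eta/3$ and $600/q\le\eta/3$. A rational $\lambda\in(0,1/10]$ will be fixed in Section 5.4.

### 5.1 Halting is a Condition on Positions $n$, $2n$, and $3n$

Given a finite set $\Gamma$ of tiles and $T\subseteq\Gamma^3$, a *tiling* is a sequence $(w_n)_{n\ge1}$ with $(w_n,w_{2n},w_{3n})\in T$ for all $n$.

**Lemma 5.2.** *There are $\Gamma$, $T$, and tiles $\star,\diamond\in\Gamma$ such that the following hold for every $N\ge2$.*

1. *If $U$ does not halt on $N$, some tiling has $\star$ exactly at position $1$ and $\diamond$ exactly at position $2^N$.*
2. *If $U$ halts on $N$, no tiling has $w_1=\star$ and $w_{2^N}=\diamond$.*

*Proof.* Write a configuration as a string on cells $0,1,2,\dots$, with the machine's state recorded in the scanned cell. Put a boundary symbol $\#$ at cell $-1$. The initial configuration is $\triangleright\,1^{N-1}\triangleleft\circ\circ\cdots$, where $\triangleright$ carries the head and $\circ$ is blank.

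One step replaces the middle symbol of every window $(l,c,r)$ by a symbol $F(l,c,r)$. We leave $F$ undefined when $c$ carries the halting state. By duplicating symbols, we may assume that $F$ never outputs $\#$ or one of the four initial symbols $\triangleright,1,\triangleleft,\circ$.

The tiles are a filler $\square$ and the windows $(l,c,r)$ with $c,r\ne\#$. A window whose middle symbol is initial is allowed only if it occurs in some initial configuration. Let $T$ consist of $(\square,\square,\square)$ and all triples of tiles of the form
$$\big((l,c,r),\ (c,r,\cdot),\ (l',F(l,c,r),\cdot)\big),\qquad\text{where } l'=\#\text{ if }l=\#.$$
Set $\star=(\#,\triangleright,1)$ and $\diamond=(1,\triangleleft,\circ)$.

For the first claim, put the window at cell $a$ and time $b$ in position $2^a3^b$, and put $\square$ elsewhere.

For the second, suppose such a tiling exists. Since $w_1=\star$, the tiles at positions $2^a$ spell either $\triangleright111\cdots$ or an initial configuration. Since $w_{2^N}=\diamond$, they spell the initial configuration for $N$. By induction on $b$, the tiles at positions $2^a3^b$ spell the configuration at time $b$. At the halting time, one of these tiles begins no triple of $T$, a contradiction. ∎

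### 5.2 A Polytope Contains the Masked Computation

**Alphabets and Codes.** An *alphabet* is a set $\Sigma=\Gamma'\times\{\pm1\}^r$ with $\Gamma'$ finite and $r\ge2q+1$. Each letter has a *content* in $\Gamma'$ and a *mask* in $\{\pm1\}^r$. The letter $-z$ is obtained from $z$ by negating the whole mask.

Let $Z$ be the set of letters whose first mask bit is $+1$. Identify $z\in Z$ with the corresponding basis vector of $\mathbb R^Z$, and $-z$ with its negative. Distinct letters are then at $\ell_1$ distance $2$.

For a finite or infinite word $\sigma$ whose letters are vectors, define its code and its $m$-th subsequence by
$$[\sigma]=\sum_{n\ge1}\lambda^{n-1}\sigma_n,\qquad \sigma|m=(\sigma_m,\sigma_{2m},\dots).$$
Since $\lambda\le1/10$, codes of words over $\Sigma$ have $\ell_1$ norm at most $10/9$, and distinct infinite words have distinct codes.

With $G=\{\pm1\}^{2q+1}$, we use three alphabets:
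$$\Sigma_0=\Gamma\times G,\qquad\Sigma_a=\Gamma\times(G^3\times\{\pm1\}),\qquad\Sigma_b=T\times(G^3\times\{\pm1\}).$$
Write $Z_0,Z_a,Z_b$ for the corresponding sets $Z$. For $m=1,2,3$, define maps to $\Sigma_0$ by
$$\mathrm{pr}_m(w;g_1,g_2,g_3,o)=(w;g_m),\qquad \mathrm{pr}_m(w^1,w^2,w^3;g_1,g_2,g_3,o)=(w^m;g_m).$$
On $\Sigma_a$, let $\varphi$ equal the last bit $o$ if the content is $\star$, and $0$ otherwise. On $\Sigma_b$, let $\psi$ equal $o$ if $w^1=\diamond$, and $0$ otherwise. All these maps commute with negation, so they extend to linear maps of $\ell_1$ operator norm at most $1$.

**The Polytope.** Let $Q$ be the set of $(a,b)\in\mathbb R^{Z_a}\times\mathbb R^{Z_b}$ satisfying
$$\|a\|_1\le2,\qquad\|b\|_1\le2,\qquad\sum_{z:\ \text{content of }z\ne\star}|a_z|\le\tfrac12 .$$
Define
$$Q_N=\{(a,b)\in Q:\ \psi(b)=\lambda^{2^N-1}\varphi(a)\}.$$
Set $P=Q^k$ and $P_N=Q_N^k$. These polytopes contain $0$.

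**Views.** The five *views* of $(a,b)$ are
$$(a,a,1),\qquad(b,b,1),\qquad(\mathrm{pr}_ma,\mathrm{pr}_mb,m)\quad(m=1,2,3).$$
Their alphabets are $\Sigma_a$, $\Sigma_b$, and $\Sigma_0$, respectively. A view $(e,e',m)$ is *valid* if $e=[\sigma]$ and $e'=[\sigma|m]$ for some infinite word $\sigma$ over its alphabet.

**Lemma 5.3.** *If $U$ halts on $N$, every point of $Q_N$ has an invalid view. Otherwise there is a random point of $Q_N$ whose five views are all valid, and such that the word $\sigma$ of each view has deterministic contents and independent uniform masks.*

*Proof.* Suppose all five views of $(a,b)\in Q_N$ are valid. Then $a=[\sigma^a]$ and $b=[\sigma^b]$ for some words. Let $w_n$ be the content of $\sigma^a_n$. By uniqueness of codes, $\mathrm{pr}_m\sigma^b_n=\mathrm{pr}_m\sigma^a_{mn}$. So the content of $\sigma^b_n$ is $(w_n,w_{2n},w_{3n})$, and $w$ is a tiling.

If $w_1\ne\star$, the sum in the definition of $Q$ is at least $8/9$. Hence $w_1=\star$, and $|\varphi(a)|\in[8/9,10/9]$. It follows that $\psi(b)\ne0$, so $\diamond$ occurs in $w$. If it first occurs at position $n$, then $|\psi(b)|\in\lambda^{n-1}[8/9,10/9]$. The equation defining $Q_N$ forces $n=2^N$. By Lemma 5.2, $U$ does not halt on $N$.

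Conversely, suppose $U$ does not halt on $N$, and take the tiling from Lemma 5.2. Choose all $g^m_n\in G$ and $o_n,o'_n\in\{\pm1\}$ independently and uniformly, except that $o'_{2^N}=o_1$. Set
$$\sigma^a_n=(w_n;\,g^1_n,g^2_n,g^3_n,o_n),\qquad\sigma^b_n=(w_n,w_{2n},w_{3n};\,g^1_n,g^2_{2n},g^3_{3n},o'_n).$$
Then $\varphi([\sigma^a])=o_1$ and $\psi([\sigma^b])=\lambda^{2^N-1}o_1$. The letters of $\sigma^a$ with content other than $\star$ have total weight at most $1/9$. Thus $([\sigma^a],[\sigma^b])\in Q_N$, and all its views are valid. No mask variable appears twice within any one of the words $\sigma^a$, $\sigma^b$, $\mathrm{pr}_m\sigma^a$. ∎

### 5.3 A Random Hash Detects Errors

Fix an alphabet $\Sigma$. A *fiber* is the set of letters of $Z$ with a given content. All fibers have the same size, which is a multiple of $4^q$.

Choose $h\in\{\pm1\}^Z$ uniformly. Independently for each fiber, choose a map $\beta$ from the fiber to $\{\pm1\}^{2q}$, uniformly among those taking every value equally often. The *hash* is the linear map $H:\mathbb R^Z\to\mathbb R^{2q}$ with
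$$H(z)=h_z\,\beta(z)\qquad(z\in Z).$$
Let $H^1$ and $H^2$ be its first and last $q$ coordinates. Note that $\|H(e)\|_\infty\le\|e\|_1$. Put
$$\kappa=\frac1{12\sqrt{\max(|Z_0|,|Z_a|,|Z_b|)}}.$$

**Lemma 5.4.** *For each of the three alphabets and each $i\in\{1,2\}$, the following hold.*

1. *For every outcome of $H$, a letter with fixed content and uniform mask is mapped to a uniform element of $\{\pm1\}^{2q}$.*
2. *For distinct letters $z,z'\in\Sigma$, we have $H^i(z)\ne H^i(z')$ with probability at least $1-300/q$.*
3. *For every $e\in\mathbb R^Z$, with probability at least $1-300/q$,*
$$\mathrm{dist}_\infty(H^i(e),\{\pm1\}^q)\ge\kappa\min\{1,\mathrm{dist}_1(e,\Sigma)\}.$$

*Proof.* The hash maps the pair $\{z,-z\}$ onto $\{\beta(z),-\beta(z)\}$, and $\beta$ is equidistributed on each fiber. This proves the first claim.

For the other two, let $H_l\in\{\pm1\}^Z$ be the $l$-th row of $H$. Each row is uniformly distributed. Let $A$ be a nonzero multilinear polynomial of degree at most $2$ on $\{\pm1\}^Z$, and write $\|A\|^2=\mathbb E[A(h)^2]$. We show that
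$$\Pr\Big[\,|A(H_l)|<\tfrac12\|A\|\text{ for all $q$ rows of }H^i\Big]\le300/q.\tag{1}$$

Bonami's lemma states that $\mathbb E[A^4]\le9^{\deg A}\|A\|^4$ (O'Donnell, 2014, Chapter 9). So $B=A^2$ has degree at most $4$ and variance at most $80\|A\|^4$. Expanding $B$ in monomials and averaging over $h$ gives, for $l\ne l'$,
$$\mathrm{Cov}(B(H_l),B(H_{l'}))=\sum_{1\le|I|\le4}\widehat B(I)^2\ \mathbb E\prod_{z\in I}\beta_l(z)\beta_{l'}(z).$$
On a fiber of size $n$, the vector $\beta_l\beta_{l'}$ is a uniformly random sign vector with sum zero, and different fibers are independent. Products of one, two, three, and four distinct entries of such a vector have means
$$0,\qquad-\frac1{n-1},\qquad0,\qquad\frac3{(n-1)(n-3)}.$$
Since $n\ge4^q$, each has absolute value at most $1/q$. Thus each covariance is at most $\mathrm{Var}(B)/q$.

The average of $B(H_l)$ over the $q$ rows therefore has mean $\|A\|^2$ and variance at most $160\|A\|^4/q$. On the event in (1), this average is below $\|A\|^2/4$. Chebyshev's inequality proves (1).

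The second claim is (1) with $A(h)=\langle h,z-z'\rangle$.

For the third, assume $e\notin\Sigma$ and take $A(h)=\langle h,e\rangle^2-1$. Then
$$\|A\|^2=(\|e\|_2^2-1)^2+4\sum_{z<z'}e_z^2e_{z'}^2 .$$
Let $u=\max_z|e_z|$ and $v^2=\|e\|_2^2-u^2$, so that $\mathrm{dist}_2(e,\Sigma)^2=(u-1)^2+v^2$. If $u\ge1/2$, then
$$\|A\|^2\ge(u^2+v^2-1)^2+v^2\ge\tfrac14\big((u-1)^2+v^2\big)\big((u+1)^2+v^2\big)\ge\tfrac14\mathrm{dist}_2(e,\Sigma)^2.$$
If $u<1/2$, the second term of $\|A\|^2$ is at least $2\|e\|_2^2(\|e\|_2^2-\frac14)$. This is at least $1/4$ when $\|e\|_2^2\ge1/2$, and otherwise the first term is at least $1/4$.

In all cases $\|A\|\ge\delta/2$, where $\delta=\min\{1,\mathrm{dist}_2(e,\Sigma)\}$. By (1), with the stated probability some row satisfies $|\langle H_l,e\rangle^2-1|\ge\delta/4$. For this row, $\langle H_l,e\rangle$ is at distance at least $\delta/12$ from $\{\pm1\}$. Finally, $\mathrm{dist}_2\ge\mathrm{dist}_1/\sqrt{|Z|}$. ∎

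### 5.4 Delay Preserves a Cantor Set

**Constants.** Let $d=2kq$, and choose an integer $M$ with $3\cdot4^d/M\le\eta/3$. Set
$$C=dM,\qquad\rho=\lceil6C/\kappa\rceil,\qquad\lambda=\frac1{6C\rho}.$$
The alphabets and $\kappa$ do not depend on $\lambda$, so this is not circular. None of these constants depends on $N$.

**Tests.** A test $t$ is drawn as follows.

1. For each copy $j\le k$, independently choose one of the five views uniformly. For $p\in P$, denote this view of the $j$-th copy by $(e_j,e'_j,m_j)$.
2. For each $j$, independently choose a hash for the alphabet of that view.
3. Independently choose $c\in\{1,\dots,M\}^d$ uniformly.

There are finitely many outcomes, all with rational probabilities. We list them with repetitions as $\mathcal T$, so that a random test is a uniform element of $\mathcal T$.

Let $E=E(p)=(e_1,e'_1,\dots,e_k,e'_k)$. The norm $\|E\|$ of such a tuple is the largest $\ell_1$ norm of an entry, so $\|E(p)\|\le2$. Call $E$ *valid* if all $k$ views are valid. Let $\mathbf H^i(E)\in\mathbb R^d$ be obtained by applying the half $H^i$ of the $j$-th hash to both entries of the $j$-th pair. Define
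$$X_i=c\cdot\mathbf H^i(E).$$
We will use that $\|\mathbf H^i(E)\|_\infty\le\|E\|$ and $|c\cdot y|\le C\|y\|_\infty$.

**Delay.** Let $\Pi$ be the set of $k$-tuples of six-letter words over $\{\pm1\}^q$. For $\pi\in\Pi$, let $\pi^j$ be the first $2m_j$ letters of its $j$-th word. Define $X_i^\pi$ in the same way as $X_i$, after replacing the $j$-th pair $(y,y')$ of $\mathbf H^i(E)$ by
$$\big([\pi^j]+\lambda^{2m_j}y,\ \ [\pi^j|m_j]+\lambda^2y'\big).$$
Thus $X^\pi_i$ is a rational affine function of $E$ with Lipschitz constant at most $C\lambda^2$.

**The Cantor Set.** For infinite words $\xi^1,\dots,\xi^k$ over $\{\pm1\}^q$, let
$$\Phi_t(\xi^1,\dots,\xi^k)=c\cdot\big([\xi^1],[\xi^1|m_1],\dots,[\xi^k],[\xi^k|m_k]\big).$$
Let $K_t\subset\mathbb R$ be the range of $\Phi_t$, which is compact.

Suppose $E$ is valid, and let $\xi^j_i$ be the word of the $j$-th view, hashed letter by letter with $H^i$. Writing concatenation as juxtaposition, we have
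$$X_i=\Phi_t(\xi^1_i,\dots,\xi^k_i),\qquad X_i^\pi=\Phi_t(\pi^1\xi^1_i,\dots,\pi^k\xi^k_i).\tag{2}$$
In particular, both numbers lie in $K_t$.

### 5.5 Both Numbers Fail at the Same Depth

**Lemma 5.5.** *Fix $p\in P$ and a choice of views for which $E(p)$ is not valid. With probability at least $1-2\eta/3$ over the hashes and $c$,*
$$\max_{i,\pi}\ \mathrm{dist}(X^\pi_i,K_t)<\min_i\ \mathrm{dist}(X_i,K_t).$$

*Proof.* A *digit* is a tuple of $k$ pairs of letters, where the $j$-th pair comes from the alphabet of the $j$-th view. Call a finite or infinite sequence of digits $v_1,v_2,\dots$ *linked* if, for all $j$ and $l$ such that $v_{m_jl}$ exists, the first letter of pair $j$ in $v_{m_jl}$ equals the second letter of pair $j$ in $v_l$.

The valid tuples are exactly the sums $\sum_l\lambda^{l-1}v_l$ over infinite linked sequences, and they form a compact set. Every finite linked sequence extends to an infinite one, because each first letter is subject to at most one constraint.

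We use the same term for sequences in $\{\pm1\}^d$, whose elements are $k$ pairs from $\{\pm1\}^q$. Then $K_t$ consists of the sums $\sum_l\lambda^{l-1}c\cdot y'_l$ over infinite linked sequences $(y'_l)$.

**The depth.** Let $n\ge0$ be the largest integer for which there is a linked sequence $v_1,\dots,v_n$ with
$$E=\sum_{l\le n}\lambda^{l-1}v_l+\lambda^n\hat E,\qquad\|\hat E\|\le\rho.\tag{3}$$
The value $n=0$ qualifies. By extending the sequence, (3) places $E$ within $(\rho+2)\lambda^n\le2\rho\lambda^n$ of a valid tuple. Since $E$ is not valid, a largest $n$ exists. Fix a corresponding decomposition. It does not depend on the hashes or on $c$.

**Delayed numbers are close to $K_t$.** By (2) and the Lipschitz bound on $X^\pi_i$,
$$\mathrm{dist}(X^\pi_i,K_t)\le C\lambda^2\cdot2\rho\lambda^n=\lambda^{n+1}/3.\tag{4}$$

**Undelayed numbers are far from $K_t$.** For a fixed nonzero $y\in\mathbb R^d$,
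$$\Pr_c\big[\,|c\cdot y|<\|y\|_\infty/2\,\big]\le1/M.\tag{5}$$
Indeed, condition on all entries of $c$ except the one multiplying a largest coordinate of $y$. At most one value of that entry satisfies the inequality. In particular, except with probability $4^d/M$,
$$|c\cdot(y-y')|\ge1\quad\text{for all distinct }y,y'\in\{\pm1\}^d.\tag{6}$$

Fix $i$, and put $y_l=\mathbf H^i(v_l)$ and $\hat y=\mathbf H^i(\hat E)$. Then
$$X_i=\sum_{l\le n}\lambda^{l-1}c\cdot y_l+\lambda^nc\cdot\hat y .$$
We claim that, outside a further event of probability at most $300/q+2^d/M$,
$$|c\cdot(\hat y-y')|\ge3C\lambda\quad\text{for every }y'\in\{\pm1\}^d\text{ such that }y_1,\dots,y_n,y'\text{ is linked}.\tag{7}$$

*Case 1: $\|\hat E-v\|>\lambda\rho$ for every digit $v$.* Some entry of $\hat E$ is then at distance more than $\lambda\rho$ from its alphabet. Since $\lambda\rho\le1$, Lemma 5.4(3) gives
$$\mathrm{dist}_\infty(\hat y,\{\pm1\}^d)\ge\kappa\lambda\rho\ge6C\lambda,$$
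except with probability $300/q$. Applying (5) to the $2^d$ vectors $\hat y-y'$ gives (7).

*Case 2: $\|\hat E-v\|\le\lambda\rho$ for some digit $v$.* By the maximality of $n$, the sequence $v_1,\dots,v_n,v$ is not linked. So two letters that should agree are different. Both belong to the same view and are hashed by the same map. By Lemma 5.4(2), their hashes differ except with probability $300/q$.

When they differ, $y_1,\dots,y_n,\mathbf H^i(v)$ is not linked, and every $y'$ in (7) differs from $\mathbf H^i(v)$. By (6),
$$|c\cdot(\hat y-y')|\ge1-C\lambda\rho=5/6\ge3C\lambda .$$
This proves the claim.

Assume (6) and (7), and take any point $X'=\sum_l\lambda^{l-1}c\cdot y'_l$ of $K_t$, with $(y'_l)$ linked. If $(y_l)$ and $(y'_l)$ first differ at some $l\le n$, then
$$|X_i-X'|\ge\lambda^{l-1}\big(1-\lambda(4C+C\rho)\big)\ge\lambda^{l-1}/2\ge\lambda^{n+1}.$$
Otherwise (7) applies to $y'_{n+1}$, and
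$$|X_i-X'|\ge\lambda^n(3C\lambda-2C\lambda)\ge\lambda^{n+1}.$$
Thus $\mathrm{dist}(X_i,K_t)\ge\lambda^{n+1}$, which exceeds the bound in (4). The total failure probability for both values of $i$ is at most
$$4^d/M+2(300/q+2^d/M)\le2\eta/3.\qquad∎$$

### 5.6 Proof of Theorem 5.1

Define
$$Y^+_{t,\pi}=(X_1^\pi,X_2),\qquad Y^-_{t,\pi}=(X_1,X_2^\pi).$$
Let $D_t(y_1,y_2)=+1$ if $\mathrm{dist}(y_1,K_t)<\mathrm{dist}(y_2,K_t)$, and $-1$ otherwise. Property (a) is immediate.

For (b), let $\nu$ be the law of $k$ independent copies of the random point in Lemma 5.3. Fix $t$. By Lemma 5.4(1), all letters of the $2k$ words $\xi^j_i$ are independent and uniform. Prepending independent uniform letters to some of these words does not change their joint law. By (2), both $Y^+_{t,\pi}$ and $Y^-_{t,\pi}$ have the law of $(X_1,X_2)$.

For (c), fix $p\in P_N$. By Lemma 5.3, every copy has an invalid view. So $E(p)$ is valid with probability at most $(4/5)^k\le\eta/3$. By Lemma 5.5, for at least a $1-\eta$ fraction of tests, every delayed number is strictly closer to $K_t$ than both undelayed numbers. For these tests, $D_t$ returns the side. ∎

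## 6 Two Agents: Convex Polytopes

We now turn the delay test into an aggregation problem.

**Theorem 6.1.** *For every rational $\epsilon\in(0,1/16)$, there are finite signal sets and a computable sequence of convex rational polytopes $\Theta_N\subseteq\Delta_{\{0,1\}\times\mathcal S_1\times\mathcal S_2}$ such that*
$$V(\Theta_N)\le\epsilon\ \text{ if $U$ halts on $N$},\qquad V(\Theta_N)\ge\tfrac14-\epsilon\ \text{ otherwise}.$$
*In every structure of every $\Theta_N$, each agent's signal is uniformly distributed.*

**Proof Sketch.** The state is nearly the parity of the side and two private signs. The reports reveal the signs and the two numbers of the test. Forecasting the state therefore amounts to guessing the side.

*Proof.* Apply Theorem 5.1 with $\eta=\epsilon/2$, and let $\zeta=\epsilon/8$. Choose pairwise disjoint intervals $I_t\subset(0,\zeta]$. For each $t$, choose an increasing rational affine map $\ell_t$ that sends both coordinates of every $Y^\tau_{t,\pi}(p)$, $p\in P$, into $I_t$.

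For $p\in P$, define $\theta(p)$ as follows. Draw $(t,\pi,\tau,\alpha_1,\alpha_2)$ uniformly from $\mathcal T\times\Pi\times\{\pm1\}^3$. Agent $i$ observes $(t,\pi,\tau,\alpha_i)$. Put $u_i=\ell_t(Y^\tau_{t,\pi}(p)_i)$, and draw the state so that
$$\mathbb E[2\omega-1\mid s_1,s_2]=(1-2\zeta)\tau\alpha_1\alpha_2+\alpha_1u_1+\alpha_2u_2 .$$
The right side lies in $[-1,1]$ and is affine in $p$. Hence $\Theta_N=\theta(P_N)$ is a convex rational polytope computable from $N$. Averaging over the other agent's sign gives
$$x_i=(1+\alpha_iu_i)/2 .$$
So the reports carry exactly the information $(t,\alpha_1,\alpha_2,Y^\tau_{t,\pi}(p))$.

Let $\chi=(1+\tau\alpha_1\alpha_2)/2\in\{0,1\}$. Since $|opt-\chi|\le2\zeta$, every aggregator satisfies
$$\big|R(f,\theta(p))-\mathbb E[(f(x)-\chi)^2]\big|\le4\zeta .$$

Suppose $U$ halts on $N$. Let $f$ decode the reports, compute $\hat\tau=D_t(Y^\tau_{t,\pi}(p))$, and output $(1+\hat\tau\alpha_1\alpha_2)/2$. On reports that cannot be decoded, let it output $1/2$. This aggregator is Borel. By Theorem 5.1(c), it equals $\chi$ with probability at least $1-\eta$ for every $p\in P_N$. Its regret is at most $\eta+4\zeta=\epsilon$.

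Otherwise let nature draw $p\sim\nu$. By Theorem 5.1(b), $\tau$ is independent of $(t,\alpha_1,\alpha_2,Y^\tau_{t,\pi}(p))$. So $\chi$ is a fair bit independent of the reports, and $\mathbb E[(f(x)-\chi)^2]\ge1/4$ for every aggregator. The average regret, and hence the worst-case regret, is at least $1/4-4\zeta\ge1/4-\epsilon$. ∎

## 7 Two Conditionally Independent Agents: Polyhedral Families

A conditionally independent structure can be specified by a prior $\mu$, signal probabilities $m_i(s_i)$, and reports $x_i(s_i)$ with mean $\mu$. The joint distribution is
$$\theta(1,s_1,s_2)=m_1(s_1)m_2(s_2)\frac{x_1x_2}{\mu},\qquad\theta(0,s_1,s_2)=m_1(s_1)m_2(s_2)\frac{(1-x_1)(1-x_2)}{1-\mu}.$$
As in Arieli et al. (2018), it follows that
$$R(f,\theta)=\sum_{s_1,s_2}m_1(s_1)m_2(s_2)\,W_\mu(x)\,(f(x)-g_\mu(x))^2,\tag{8}$$
where
$$W_\mu(x)=\frac{x_1x_2}\mu+\frac{(1-x_1)(1-x_2)}{1-\mu},\qquad g_\mu(x)=\frac{x_1x_2}{\mu W_\mu(x)} .$$

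**Theorem 7.1.** *For every rational $\epsilon\in(0,1/16)$, there are a rational $\gamma>0$ and a computable sequence of families $\Theta'_N$ of conditionally independent structures such that*
$$V(\Theta'_N)\le\epsilon\gamma\ \text{ if $U$ halts on $N$},\qquad V(\Theta'_N)\ge\gamma\ \text{ otherwise}.$$
*The finite signal sets and the signal probabilities depend only on $\epsilon$. The prior is $1/4$ or $3/4$. For each prior, the list of reports ranges over a union of a fixed number of rational polytopes.*

**Proof Sketch.** The side now determines the prior. The new difficulty is that the agents cannot share the index $t$. We attach labels to their reports that reveal the side whenever their indices differ, and reveal nothing about it when the indices agree.

*Proof.* Apply Theorem 5.1 with $\eta=\epsilon/72$. Identify $\mathcal T$ with $\mathbb Z/J\mathbb Z$, and set $\gamma=1/(144J)$. For each *label* $(r,t)\in\mathcal T^2$, choose an interval $I_{r,t}\subset(0,1/10]$, with all these intervals disjoint. Choose an increasing rational affine map $\ell_{r,t}$ that sends both coordinates of every $Y^\tau_{t,\pi}(p)$, $p\in P$, into $I_{r,t}$.

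For $p\in P_N$, $\tau=\pm1$, and $r\in\mathcal T$, define $\theta(p,\tau,r)$ as follows. The prior is $\mu_+=1/4$ or $\mu_-=3/4$, according to $\tau$. With probability $1/2$, agent $i$ has a null signal. Her report is then $0$ if $\tau=+1$ and $1$ if $\tau=-1$. Otherwise her signal $(t_i,\pi_i,\alpha_i)$ is uniform in $\mathcal T\times\Pi\times\{\pm1\}$, and
$$x_i=\frac{1+\alpha_i\,\ell_{r_i,t_i}\big(Y^\tau_{t_i,\pi_i}(p)_i\big)}2,\qquad r_i=\begin{cases}r&\text{if }\tau=+1,\\ r+t_i&\text{if }\tau=-1.\end{cases}$$
The mean report is $\mu_\tau$, so this specifies a conditionally independent structure. Let $\Theta'_N$ be the set of all these structures. For each $(\tau,r)$, the reports are affine in $p$, as required.

When neither signal is null, both reports lie in $[0.45,0.55]$. On this square, direct substitution gives
$$1\le W_{\mu_\pm}\le2,\qquad g_{1/4}\ge\tfrac23,\qquad g_{3/4}\le\tfrac13.\tag{9}$$
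If also $t_1=t_2=t$, then Theorem 5.1(a) shows that the encoded pair is $Y^\tau_{t,\pi}(p)$, with $\pi=\pi_1$ for $\tau=+1$ and $\pi=\pi_2$ for $\tau=-1$.

Suppose $U$ halts on $N$. The aggregator follows any report equal to $0$ or $1$, which incurs no regret. Otherwise it decodes the labels, guesses a side $\hat\tau$, and outputs $g_{\mu_{\hat\tau}}(x)$. On reports that cannot be decoded, it outputs $1/2$.

- If $t_1\ne t_2$, it guesses $+1$ exactly when $r_1=r_2$. This is always correct.
- If $t_1=t_2=t$, it uses $D_t$. This is correct for at least a $1-\eta$ fraction of the values of $t$.

The non-null signal pairs with $t_1=t_2$ have weight $1/(4J)$ under $m_1\otimes m_2$. By (8) and (9), the regret is at most $2\eta/(4J)=\epsilon\gamma$.

Otherwise let nature independently draw $p\sim\nu$ and uniform $\tau$ and $r$. In (8), keep only the non-null pairs with $t_1=t_2$, and use $W\ge1$. The average regret is at least
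$$\frac1{4J}\,\mathbb E\big[(f(x)-g_{\mu_\tau}(x))^2\big],$$
where the common index $t$ and all $\pi_i,\alpha_i$ are uniform. Both agents have the same label, and it is uniform on $\mathcal T^2$ for either side. By Theorem 5.1(b), $x$ is therefore independent of $\tau$. The two values $g_{\mu_\pm}(x)$ differ by at least $1/3$, so the expectation is at least $1/36$. The average regret is at least $\gamma$. ∎

## 8 Lipschitz Constants and Finite Sketches

We return to the question of the introduction. Fix $\epsilon$ and the families of Theorems 6.1 and 7.1.

**Corollary 8.1.** *For every computable function $\Lambda:\mathbb N\to\mathbb N$, there are infinitely many $N$ with*
$$\lim_{L\to\infty}V_L(\Theta_N)\le\epsilon\qquad\text{and}\qquad V_{\Lambda(N)}(\Theta_N)>\tfrac14-2\epsilon .$$
*There are also infinitely many $N$ with $\lim_LV_L(\Theta'_N)\le\epsilon\gamma$ and $V_{\Lambda(N)}(\Theta'_N)>\gamma/2$.*

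*Proof.* By Proposition 4.1, the bounds on the limits hold for every halting input. Suppose that $V_{\Lambda(N)}(\Theta_N)\le1/4-2\epsilon$ for all but finitely many halting inputs. Every non-halting input has $V_{\Lambda(N)}(\Theta_N)\ge1/4-\epsilon$. Computing this value to within $\epsilon/3$ would then decide halting outside a finite set, which is impossible. The same argument applies to $\Theta'_N$, with thresholds $\gamma/2$ and $\gamma$. ∎

For example, consider any algorithm that always returns a table of rational values on a grid and interpolates bilinearly. Its output has a computable Lipschitz bound. On infinitely many inputs it therefore barely improves on the guarantee of the constant forecast $1/2$, although regret $\epsilon$ is achievable.

Dropping the Lipschitz restriction and using ever larger finite sketches also fails. Their values need not converge to the right answer.

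**Corollary 8.2.** *For infinitely many $N$, we have $V(\Theta_N)\ge1/4-\epsilon$, while $V(\Theta)\le\epsilon$ for every nonempty finite $\Theta\subset\Theta_N$.*

*Proof.* For fixed $N$ and $n$, consider the statement that some $n$ structures in $\Theta_N$ have minimax regret greater than $\epsilon$. Only finitely many values of the aggregator matter, and these values must agree wherever the reports agree. So the statement is a first-order sentence about the real field, and it is decidable (Tarski, 1951).

The set $\mathcal E$ of inputs $N$ for which it holds for some $n$ is thus computably enumerable. By Theorem 6.1, $\mathcal E$ contains only non-halting inputs. The set of all non-halting inputs is not computably enumerable, so infinitely many of them lie outside $\mathcal E$. These inputs have the required properties. ∎

Corollary 8.2 also explains why aggregators must be measurable in Theorem 6.1. Each constraint $R(f,\theta)\le\epsilon$ involves finitely many values of $f$ and is closed under pointwise limits. For the polytopes of the corollary, Tychonoff's theorem gives a function satisfying all these constraints at once, and no such function is Borel. This resembles the paradoxical colouring rules of Simon and Tomkowicz (2022).

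## 9 Conclusion and Discussion

A Lipschitz bound makes robust aggregation computable on every regular family, and its cost tends to zero as the bound grows. The convergence has no computable rate, even for two agents and a convex polytope. An approximation scheme for unrestricted aggregators must therefore use more about the family than convexity, bounded dimension, or conditional independence.

Our signal sets are fixed but very large, and we do not know whether the problem remains undecidable for polyhedral families with binary signals. The constant $\gamma$ in Theorem 7.1 is also very small. It would be interesting to know whether conditionally independent families admit an undecidable gap between $0$ and roughly $0.0225$, the regret of the full family.
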